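# Confidence Intervals in Sparse Fourier Phase Retrieval Can Require Doubly Exponentially Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao (2020) proposed root-$n$ confidence intervals for sparse phase retrieval with a Gaussian design and asked whether they extend to Fourier designs. For real signals and Gaussian noise, we show that no extension can cover all identifiable signals, even if the support and an accurate initial estimate are supplied. At an identifiable $s$-sparse signal, the shortest locally valid interval for a nonzero coordinate has expected length of order $n^{-1/(2L)}$ for some rational $L$. Consider the discrete Fourier transform without oversampling, with length a power of two exceeding $Cs\log^3 s$. For every large even $s$ we construct an identifiable signal, with all nonzero entries in $[5/6,7/6]$, for which $L\ge 2^{cs}$. At this signal, valid intervals stay longer than a constant until the sample size is doubly exponential in $s$. The exponent is sharp up to the value of $c$, since $L\le(3^s+1)/2$ always. With twofold oversampling and $s\ge2$, the largest exponent is exactly $2s-2$. We also show that every rational $L\ge1$ occurs for some signal and transform length.

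## 1 Introduction

In Fourier phase retrieval one observes noisy intensities of the Fourier transform of a signal $\beta=(\beta_0,\dots,\beta_{p-1})\in\mathbb R^p$. Write $\mathrm e(x)=\exp(2\pi\mathrm i x)$ and fix a transform length $q\ge p$. The model is

$$
y_j=|F_\beta(\xi_j)|^2+\varepsilon_j,\qquad F_\beta(\xi)=\sum_{k=0}^{p-1}\beta_k\,\mathrm e(-k\xi/q),\qquad j=1,\dots,n,\tag{1.1}
$$

where $\xi_j\in\mathbb Z_q$ and the $\varepsilon_j$ are independent $N(0,\sigma^2)$. The case $q=p$ is the standard model of crystallography [4]. The case $q\ge 2p-1$ is called oversampled. We assume that $\beta$ has $s$ nonzero entries and seek a confidence interval for one of them.

Yao [17] studied this task with Gaussian sensing vectors in place of the Fourier vectors. Her method applies a bias correction in the style of [18] to the thresholded Wirtinger flow estimator [8]. The resulting intervals have length of order $\sigma/\sqrt{ns}$ when $\|\beta\|_2\asymp\sqrt s$. That paper closes by asking about Fourier designs, and it names the lack of an initial estimator as the obstacle.

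Given an initial estimator, the attainable length depends on the local stability of the intensity map. One line of work gives conditions for Lipschitz stability. For real frames, injectivity up to sign implies a nonsingular Fisher information at nonzero signals [2]. For Fourier intensities, Lipschitz bounds hold for signals that are sufficiently sparse in a generic basis [1]. Ghosh and Rigollet [11] prove local Lipschitz bounds for classes of signals whose supports have no repeated differences, and for generic sparse symmetric signals. See [19] for recent work on stability in the crystallographic model.

A second line of work exhibits instability. Barnett, Epstein, Greengard and Magland [3] trace ill-conditioning to tangencies between the magnitude torus and the support constraint. Quadratic degeneracies appear in [11, Lemma 13] and [1, Example 3.3]. Multiple zeros on the unit circle, as in the Butterworth filter [7], give degeneracies whose order is linear in the number of coefficients. We know of no earlier identifiable sparse signal whose order of degeneracy was shown to be superpolynomial in $s$.

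We determine how large this order can be. At an identifiable signal the optimal interval has length of order $n^{-1/(2L)}$, where $L$ is a Łojasiewicz exponent. A general theorem of Gwoździewicz [12] gives $L\le (3^s+1)/2$. Our main result is that the discrete Fourier transform attains this bound up to the constant in the exponent. If $s\ge272$ is even and $q=p\ge Cs\log^3s$ is a power of two, then some identifiable, nonnegative, nearly binary signal has

$$L\ge 2^{s/816}.$$

The accompanying lower bound on interval length holds for every $n$, with absolute constants, even for sequentially chosen frequencies. Thus an initial estimator does not suffice to carry root-$n$ inference over to all identifiable signals. In contrast, for $s\ge2$ we have $L\le 2s-2$ if the transform is oversampled or if $q=p$ is a prime larger than $4^s$.

Section 2 defines the benchmark and explains the construction. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Section 5, and the Appendix states the two results we quote.

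## 2 Methodology

### 2.1 Choice of the benchmark

Let $\beta^0$ have support $S$, with $|S|=s$. Sign changes, cyclic shifts and reflections on $\mathbb Z_q$ preserve the intensities. We call $\beta^0$ *identifiable* if every real signal with at most $s$ nonzero entries and the same intensities is obtained from $\beta^0$ by these operations. The competing signals may have any support.

To set aside the problem of initialization, we tell the statistician that the signal lies in

$$\Theta_r=\{\beta:\ \operatorname{supp}\beta\subseteq S,\ \|\beta-\beta^0\|_2\le r\}.$$

Fix $k\in S$, a known $\sigma>0$ and a level $\alpha\in(0,1/4]$. Following Cai and Low [9], we require coverage on the whole set and evaluate the length at one point:

$$
\ell_n(r)=\inf\Big\{\mathbb E_{\beta^0}|CI|:\ \inf_{\beta\in\Theta_r}\mathbb P_\beta(\beta_k\in CI)\ge1-\alpha\Big\}.\tag{2.1}
$$

A lower bound on $\ell_n(r)$ also applies to intervals that are valid on any larger set. As in [9, 10], the benchmark is governed by a modulus of continuity. Put

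$$
D(\beta)=\max_{\xi\in\mathbb Z_q}\big||F_\beta(\xi)|^2-|F_{\beta^0}(\xi)|^2\big|,\qquad
\omega(\epsilon)=\max\{|\beta_k-\beta_k^0|:\ \beta\in\Theta_r,\ D(\beta)\le\epsilon\}.\tag{2.2}
$$

### 2.2 Encoding strategy

The intensities leave the Fourier phases free, and the zeros of the signal impose linear equations on these phases. We choose the signal so as to prescribe the equations.

Let $q=p=mM$, where $m\ge4$ is a power of two. Let $\Omega=\{\chi\in\mathbb Z_m:\chi\equiv1\bmod 4\}$. For $A\in\mathbb C^\Omega$ define

$$
g[A](t)=\frac2m\operatorname{Re}\sum_{\chi\in\Omega}A(\chi)\,\mathrm e(\chi t/m),\qquad t\in\mathbb Z_m.\tag{2.3}
$$

The Fourier transform of $g[A]$ equals $A(\chi)$ at $\chi\in\Omega$, equals $\overline{A(\chi)}$ at $-\chi$, and vanishes at even frequencies. Every real function with $g(t+m/2)=-g(t)$ has this form for a unique $A$.

A *layer* is a pair $(T,c)$, where $T\subseteq\mathbb Z_m$ is nonempty, $T+m/2=T$, and $c\in\mathbb C^\Omega$. A list of layers $(T_l,c_l)_{l=1}^R$ defines the real vector space

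$$
V=\{v\in\mathbb C^\Omega:\ \operatorname{supp}g[c_lv]\subseteq T_l\ \text{ for all } l\},\tag{2.4}
$$

where $c_lv$ is the entrywise product. We call the list *admissible* if it has two properties.

- **(A)** For each $\chi\in\Omega$, at least three of the numbers $c_l(\chi)$ are nonzero.
- **(B)** The vectors in $V$ whose entries all have modulus one are exactly $\mathbf 1$ and $-\mathbf 1$.

We place the layers in different residue classes modulo $M$. Put

$$\Lambda=3R^3,\qquad \lambda_l=2\Lambda+2Rl^2+l\in(2\Lambda,3\Lambda]\quad(1\le l\le R),$$

and assume $M\ge10\Lambda$. Add a reference layer with $\lambda_0=0$, $T_0=\{0,m/2\}$ and $c_0=0$. With $K=\max_\chi\sum_l|c_l(\chi)|$, define

$$
S=\bigcup_{l=0}^R(\lambda_l+MT_l),\qquad \gamma[v]_{\lambda_l+Mt}=\frac{g[c_lv](t)}{3K}\quad(0\le l\le R,\ t\in\mathbb Z_m),\tag{2.5}
$$

and let $\gamma[v]$ vanish elsewhere. Our signals are

$$\beta[v]=1_S+\gamma[v],\qquad \beta^0=\beta[\mathbf 1].$$

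Lemma 5.2 shows that $\beta^0$ is identifiable. It also reduces phase retrieval near $\beta^0$ to the recovery of $v\in V$ from the moduli of its entries.

Three familiar devices enter that lemma. The distant reference layer comes from Fourier holography. The offsets $\lambda_l$ have distinct differences, as in [11, 15]. The use of total mass and energy to force a binary signal is related to the box relaxation in [16].

### 2.3 Repeated squaring and packing

General polynomial systems attain exponential Łojasiewicz exponents through repeated squaring; see [14]. We need a version that uses only linear equations between unit complex numbers. This is the setting of planar linkages [13]. We use

$$
z_j+w_j=(1+\mathrm i)z_{j+1}+(1-\mathrm i)w_{j+1}\quad(0\le j<N),\qquad z_N=w_N\in\mathbb R.\tag{2.6}
$$

If $z_{j+1}=w_{j+1}=1$, then $z_j+w_j=2$, and unit moduli force $z_j=w_j=1$. So the exact solutions are trivial. However, for $z_j=\overline{w_j}=\exp(\mathrm i\theta_j)$ with small angles, the equation reads $\sin2\theta_{j+1}=\sin^2\theta_j$. A displacement $\tau$ at the start of the chain therefore leaves a defect of at most $\tau^{2^N}$ at its end.

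Giving each equation its own layer would cost order $N^2$ nonzero entries. To reach $s=O(N)$, we use layers that vanish on a subgroup, since one such layer imposes many equations at once. We also repeat a few variables over many frequencies, which allows the layer sizes to decrease geometrically.

## 3 Theoretical Result

The first theorem identifies the optimal rate. It combines standard arguments with the results in the Appendix.

**Theorem 3.1.** *Let $\beta^0$ be identifiable, with support $S$ of size $s$, and let $k\in S$. There is a rational number $L=L(\beta^0,k)$ with*

$$1\le L\le\frac{3^s+1}{2}$$

*such that, for every sufficiently small fixed $r>0$, we have $\omega(\epsilon)\asymp\epsilon^{1/L}$ as $\epsilon\to0$. If $\xi_j=j\bmod q$, then*

$$\ell_n(r)\asymp n^{-1/(2L)}\qquad(n\to\infty).$$

*The implied constants may depend on $\beta^0,k,q,r,\sigma$ and $\alpha$.*

Our main result shows that exponential growth in $s$ does occur.

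**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $s\ge272$ be even, let $q=p\ge Cs\log^3s$ be a power of two, and put $E=2^{s/816}$. Then there are a signal $\beta^0\in\mathbb R^p$ and an index $k$ in its support such that the following hold.*

*(i) The signal $\beta^0$ is identifiable. It has exactly $s$ nonzero entries, all in $[5/6,7/6]$.*

*(ii) For every $\tau\in(0,1/2]$ there is $\beta^\tau\in\Theta_\tau$ with*

$$\beta^\tau_k-\beta^0_k\ge\frac{\tau}{144},\qquad D(\beta^\tau)\le\tau^{E}.$$

*In particular, $L(\beta^0,k)\ge 2^{s/816}$.*

*(iii) For all $n\ge1$, $\sigma>0$ and $r\in(0,1/2]$, and for every rule that chooses $\xi_j\in\mathbb Z_p$ from the earlier observations,*

$$
\ell_n(r)\ge\frac1{576}\min\Big\{r,\ \Big(\frac{\sigma}{2\sqrt n}\Big)^{1/E}\Big\}.\tag{3.1}
$$

**Remark 3.1.** Knowledge of $\Theta_r$ alone gives an interval of length $2r$. By (3.1), the data shorten it by at most an absolute factor as long as $n\le\frac14\sigma^2r^{-2E}$. For fixed $r$ and $\sigma$, this range is doubly exponential in $s$. The signal has $\|\beta^0\|_2\asymp\sqrt s$, as in [17], and $p$ may be polynomial in $s$.

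The next theorem shows that the exponential behavior requires aliasing in the autocorrelation. Its proof uses classical facts about polynomial roots, and we include it for the comparison.

**Theorem 3.3.** *Let $2\le s\le p$.*

*(i) Suppose that $q\ge2p-1$, or that $q=p$ is a prime larger than $4^s$. Then $L(\beta^0,k)\le2s-2$ for every identifiable $\beta^0$ with $s$ nonzero entries and every $k$ in its support.*

*(ii) If $q\ge2p-1$, the signal $\beta^0_j=\binom{s-1}{j}$ is identifiable and has $L(\beta^0,0)=2s-2$.*

Finally, we describe all the rates that occur.

**Theorem 3.4.** *For every rational $L\ge1$ there are a power of two $q=p$, an identifiable $\beta^0\in\mathbb R^p$ and an index $k$ in its support with $L(\beta^0,k)=L$. Hence the rates arising in Theorem 3.1 are exactly $n^{-\rho}$ with $\rho\in\mathbb Q\cap(0,1/2]$.*

## 4 Discussion

A general theory of root-$n$ inference for Fourier designs needs an assumption beyond identifiability, known support, well-separated nonzero amplitudes and accurate initialization. Theorem 3.2 has all four. Oversampling reduces the worst exponent from exponential to linear in $s$, but it does not restore the root-$n$ rate at every signal.

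These are worst-case statements. Our signals are specially built, and we claim no lower bound for random signals. The constant $816$ has not been optimized: the bound $2^{s/816}$ overtakes $2s-2$ only near $s=12{,}000$.

We leave two questions open. The construction uses a subgroup of order comparable to $s$, while the bound for prime lengths requires $p>4^s$. What is the largest exponent when $p$ is a prime of size polynomial in $s$? Also, what happens for oversampling ratios strictly between one and two?

## 5 Proofs

We begin with the usual two-point bound.

**Lemma 5.1.** *If $\beta^1\in\Theta_r$ and $D(\beta^1)\le\sigma/(2\sqrt n)$, then $\ell_n(r)\ge|\beta^1_k-\beta^0_k|/4$ for every sequential choice of frequencies.*

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two data laws is at most $nD(\beta^1)^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under $\beta^0$, a valid interval therefore contains both $\beta_k^0$ and $\beta_k^1$ with probability at least $1-2\alpha-1/4\ge1/4$. $\square$

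**Proof of Theorem 3.1.** Identifiability implies that $D$ has finitely many zeros among signals supported in $S$. Take $r$ so small that $\beta^0$ is its only zero in $\Theta_r$. By compactness, the sets $\{\beta\in\Theta_r:D(\beta)\le\epsilon\}$ shrink to $\beta^0$ as $\epsilon\to0$. Hence $\omega(\epsilon)\to0$, and the behavior of $\omega$ near zero does not depend on $r$.

Perturbing only the $k$th coordinate gives $\omega(\epsilon)\ge c\epsilon$ for small $\epsilon$. By Theorem A.1, $\omega(\epsilon)\asymp\epsilon^{1/L}$ for a rational $L\ge1$.

The function

$$G(\beta)=\sum_\xi\big(|F_\beta(\xi)|^2-|F_{\beta^0}(\xi)|^2\big)^2$$

is a polynomial of degree four on $\mathbb R^S$ with an isolated zero at $\beta^0$. Theorem A.2 gives $qD(\beta)^2\ge G(\beta)\ge c\|\beta-\beta^0\|_2^{3^s+1}$ near $\beta^0$. Thus $L\le(3^s+1)/2$.

Lemma 5.1 gives $\ell_n(r)\ge\frac14\omega(\sigma/(2\sqrt n))$. For the upper bound, let $n\ge q$ and let $\bar y_\xi$ be the mean of the observations at frequency $\xi$. Put

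$$W(\beta)=\max_\xi\big|\bar y_\xi-|F_\beta(\xi)|^2\big|.$$

The law of $W(\beta)$ under $\mathbb P_\beta$ does not depend on $\beta$. Its mean and its $(1-\alpha)$-quantile $t_n$ are $O(n^{-1/2})$. The convex hull of $\{\beta_k:\beta\in\Theta_r,\ W(\beta)\le t_n\}$ is a valid interval, and its length is at most $2\omega(t_n+W(\beta^0))$. Since $\omega$ is bounded, $\omega(\epsilon)\le C\epsilon^{1/L}$ for all $\epsilon>0$. Jensen's inequality now bounds the expected length at $\beta^0$ by $O(n^{-1/(2L)})$. $\square$

We next justify the encoding. For $v\in\mathbb C^\Omega$ write $\delta(v)=\max_\chi\big||v(\chi)|^2-1\big|$.

**Lemma 5.2.** *For an admissible list of layers, the construction in Section 2.2 has the following properties.*

*(i) The signal $\beta^0$ has support $S$, of size $s=2+\sum_{l\ge1}|T_l|$, and its nonzero entries lie in $[5/6,7/6]$. For $v\in V$, the signal $\beta[v]$ is supported in $S$ and*

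$$\|\beta[v]-\beta^0\|_2\le\frac{\|v-\mathbf1\|_\infty}{\sqrt{18}},\qquad D(\beta[v])\le\delta(v).$$

*(ii) The signal $\beta^0$ is identifiable.*

*(iii) For every $\beta$ supported in $S$ and close enough to $\beta^0$, there is $v\in V$ with*

$$\|\beta-\beta[v]\|_2+\delta(v)=O(D(\beta)).$$

*Moreover $v\to\mathbf 1$ as $\beta\to\beta^0$. The implied constant may depend on the list.*

*Proof.* For a vector $x$ on $\mathbb Z_p$, put $x^\pm_j=(x_j\pm x_{j+p/2})/2$. These two parts are orthogonal. The transform of $x^+$ is the restriction of $F_x$ to even frequencies, and that of $x^-$ is its restriction to odd frequencies. By construction, $\beta[v]^+=1_S$ and $\beta[v]^-=\gamma[v]$.

**(i)** Parseval's identity and $|\Omega|=m/4$ give

$$
\|\gamma[v]\|_2^2=\frac1{9K^2}\cdot\frac2m\sum_{\chi\in\Omega}|v(\chi)|^2\sum_l|c_l(\chi)|^2\le\frac{\|v\|_\infty^2}{18}.\tag{5.1}
$$

The entries of $\gamma[\mathbf 1]$ come in opposite pairs, so each has absolute value at most $1/6$. By (2.4), $\gamma[v]$ is supported in $S$ if and only if $v\in V$. Since $\gamma$ is real-linear, this proves everything except the bound on $D$.

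At even frequencies, $F_{\beta[v]}$ does not depend on $v$. If $\xi\equiv\chi\pmod m$ with $\chi\in\Omega$, then

$$F_{\beta[v]}(\xi)=\frac{v(\chi)}{3K}\sum_lc_l(\chi)\,\mathrm e(-\xi\lambda_l/p)=v(\chi)F_{\beta^0}(\xi),\qquad|F_{\beta^0}(\xi)|\le\frac13.$$

The other odd frequencies follow by conjugation. Hence $D(\beta[v])\le\delta(v)$.

**(ii)** Let $\beta$ have at most $s$ nonzero entries and satisfy $D(\beta)=0$. We proceed in three steps.

*Step 1: $\beta^+$ is an indicator.* Put $\kappa=\|\gamma[\mathbf1]\|_2<1/3$. The intensity at frequency zero shows that, after a sign change, $\sum_j\beta_j=s$. Parseval's identity gives $\|\beta\|_2^2=s+\kappa^2$ and $\|\beta^-\|_2=\kappa$.

Choose $S'\supseteq\operatorname{supp}\beta$ with $|S'|=s$, and put $h=\beta-1_{S'}$. Then

$$\|h\|_2^2=(s+\kappa^2)-2s+s=\kappa^2 .$$

So $(1_{S'})^-=\beta^--h^-$ has norm at most $2\kappa<1/\sqrt2$. If this vector were nonzero, it would have at least two entries equal to $\pm1/2$. Hence it is zero, that is, $S'+p/2=S'$.

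It follows that $h^-=\beta^-$ has the same norm as $h$. Thus $h^+=0$ and $\beta^+=1_{S'}$. Comparing even frequencies, $1_{S'}$ and $1_S$ have the same intensities. So $S'$ and $S$ have the same differences, counted with multiplicity.

*Step 2: the support.* Measure the distance between two positions by the cyclic distance of their residues modulo $M$. Call a pair *near* if this distance is less than $\Lambda$, and *far* if it lies in $(2\Lambda,3\Lambda]$. Every pair in $S$ is near or far, and there are $2(s-2)$ unordered far pairs. By Step 1, the same is true of $S'$.

Two near steps cannot produce a far pair, so nearness is an equivalence relation on $S'$. There cannot be three mutually far points. Indeed, their signed differences would sum to a multiple of $M$ of absolute value at most $9\Lambda<M$, hence to zero. This is impossible for three numbers with absolute values in $(2\Lambda,3\Lambda]$.

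Thus $S'$ has exactly two classes. Their sizes have sum $s$ and product $2(s-2)$, so one class has two elements. Each class is invariant under the shift by $p/2$. After a shift, the small class is therefore $\{0,p/2\}$.

Put $S_1=S\setminus\{0,p/2\}$. The far differences of $S$ form the set $S_1\cup(-S_1)$, so the large class lies in this set. A point of $S_1$ and a point of $-S_1$ are at distance at least $4\Lambda$. Hence the large class lies in just one of these two sets, and equals it by cardinality. After a reflection, $S'=S$.

*Step 3: the phases.* For later use, we carry out this step for any $\beta$ supported in $S$ with $D=D(\beta)$ small. Fix $\chi\in\Omega$, represented by an integer, and put

$$A_l=\sum_{t\in\mathbb Z_m}\beta_{\lambda_l+Mt}\,\mathrm e(-\chi t/m),\qquad 0\le l\le R.$$

For $\beta^0$ these numbers are $A_l^0=c_l(\chi)/(3K)$. For $j\in\mathbb Z_M$,

$$|F_\beta(\chi+mj)|^2=\sum_{l,l'}A_l\overline{A_{l'}}\;\mathrm e\Big(-\frac{\chi(\lambda_l-\lambda_{l'})}p\Big)\,\mathrm e\Big(-\frac{j(\lambda_l-\lambda_{l'})}M\Big).$$

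The differences $\lambda_l-\lambda_{l'}$ with $l\ne l'$ are nonzero and distinct. For $l,l'\ge1$, the number $2R(l^2-l'^2)+(l-l')$ determines $l-l'$ by reduction modulo $2R$, and then determines $l+l'$. These differences have absolute value less than $\Lambda$, whereas those involving $\lambda_0$ have absolute value in $(2\Lambda,3\Lambda]$. Since $M>6\Lambda$, all of them remain nonzero and distinct modulo $M$. Fourier inversion in $j$ gives

$$
|A_l\overline{A_{l'}}-A_l^0\overline{A_{l'}^0}|\le D\qquad(l\ne l').\tag{5.2}
$$

By (A), there are distinct indices $a,b,c$ at which $A^0$ is nonzero. The identity

$$|A_a|^2=\frac{(A_a\overline{A_b})(A_c\overline{A_a})}{A_c\overline{A_b}}$$

and (5.2) give $|A_a|=|A_a^0|+O(D)$. Choose $u(\chi)$ of modulus one with $A_a=u(\chi)A_a^0+O(D)$. Applying (5.2) with $l'=a$ gives $A_l=u(\chi)A_l^0+O(D)$ for every $l$. Doing this for all $\chi$ and using (2.3), we obtain

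$$
\|\beta^--\gamma[u]\|_2=O(D),\qquad |u(\chi)|=1\ \text{ for all }\chi.\tag{5.3}
$$

When $D=0$, the vector $\gamma[u]=\beta^-$ is supported in $S$. So $u\in V$, and (B) gives $u=\pm\mathbf1$. By Steps 1 and 2, $\beta=1_S\pm\gamma[\mathbf1]$. This is $\beta^0$ or its shift by $p/2$, which proves (ii).

**(iii)** Put $b=\beta^+$. Its periodic autocorrelation is within $D$ of that of $1_S$ at every lag. At a lag $j\in S_1$, only the pairs $(0,j)$ and $(p/2,j+p/2)$ contribute. Hence $b_0b_j=1+O(D)$.

Frequency zero gives $\sum_jb_j=s+O(D)$. Therefore $2b_0+(s-2)/b_0=s+O(D)$, that is,

$$(b_0-1)(2b_0-s+2)=O(D).$$

Condition (A) implies $s\ge8$, and $b_0$ is close to one. So $b_0=1+O(D)$ and $\|b-1_S\|_2=O(D)$.

The real-linear map $v\mapsto\gamma[v]|_{S^c}$ has kernel $V$. By (5.3), its value at $u$ is $O(D)$. Hence some $v\in V$ satisfies $\|v-u\|_\infty=O(D)$, and this $v$ obeys the stated bound. Finally, $\gamma$ is injective by (A), so $v\to\mathbf1$ as $\beta\to\beta^0$. $\square$

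The next lemma provides the packing. A *dyadic interval of height $h$* is a set of integers $[x,x+2^h)$ with $2^h\mid x$. Its endpoints are $x$ and $x+2^h$. Let $\nu(x)$ be the exponent of the largest power of two dividing $x$.

**Lemma 5.3.** *For $d\ge1$, the interval $[2^d,2^{d+1})$ can be partitioned into at least $2^d/3$ dyadic intervals, each having height at least $1+\lfloor\nu(x)/5\rfloor$ for both of its endpoints $x$.*

*Proof.* Call a dyadic interval *wide* if it has the stated property. The whole interval is wide. Starting from it, bisect an interval whenever both halves are wide, and continue until no such interval remains.

Consider a final interval of height $h\ge2$. Its midpoint has valuation $h-1$, and $h-1\ge1+\lfloor(h-1)/5\rfloor$. So bisection was prevented by one of its own endpoints, which must be divisible by $2^{5(h-1)}$. At most $2^{d+1-5(h-1)}$ intervals of the partition have such an endpoint. The final intervals of height at least two thus have total length at most

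$$\sum_{h\ge2}2^h\,2^{d+1-5(h-1)}=\frac4{15}\,2^d.$$

All the others have length two, so there are at least $\frac{11}{30}2^d$ of them. $\square$

**Proof of Theorem 3.2.** Choose a power of two $m$ with $s/34<m\le s/17$. Since $s\ge272$, we have $m=2^{d+3}$ with $d\ge1$. Identify $\Omega$ with $[0,2^{d+1})$ by reversing binary digits:

$$1+4\sum_{i=0}^db_i2^i\ \longleftrightarrow\ \sum_{i=0}^db_i2^{d-i},\qquad b_i\in\{0,1\}.$$

For $0\le h\le d+1$, the dyadic intervals of height $h$ correspond to the cosets of $(m/2^h)\mathbb Z_m$ contained in $\Omega$. Put $H_h=2^h\mathbb Z_m$. This subgroup has $m/2^h$ elements and contains $m/2$. Multiplying a function by $1_{H_h}$ averages its Fourier transform over the cosets of $(m/2^h)\mathbb Z_m$. This gives the first two facts below. The third follows from (2.3).

- **(F1)** $g[A]$ is supported in $H_h$ if and only if $A$ is constant on each dyadic interval of height $h$.
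- **(F2)** $g[A]$ vanishes on $H_h$ if and only if $A$ sums to zero on each dyadic interval of height $h$.
- **(F3)** $g[A]$ vanishes on $\{0,m/2\}$ if and only if $\operatorname{Re}\sum_\chi A(\chi)=0$.

*The variables.* Let $I_0=[0,2^d)$, and let $I_1,\dots,I_N$ be the partition in Lemma 5.3, listed from left to right. Then

$$N\ge m/24>s/816.$$

For $j<N$, let $Z_j$ and $W_j$ be the two halves of $I_j$. Put $Z_N=W_N=I_N$. We call these sets *blocks*; the distinct blocks partition $\Omega$. If $v$ is constant on each block, write $z_j$ and $w_j$ for its values on $Z_j$ and $W_j$. The $j$th equation of (2.6) then says that $\sum_\chi\rho_j(\chi)v(\chi)=0$, where

$$\rho_j=\frac{1_{Z_j}}{|Z_j|}+\frac{1_{W_j}}{|W_j|}-(1+\mathrm i)\frac{1_{Z_{j+1}}}{|Z_{j+1}|}-(1-\mathrm i)\frac{1_{W_{j+1}}}{|W_{j+1}|}.$$

Let $x_j$ be the common endpoint of $I_j$ and $I_{j+1}$. Note that $0\le\nu(x_j)\le d$.

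*The layers.* We use five kinds.

1. For each $h=0,\dots,d$, take three copies of the layer with $T=H_h$ and with $c$ the indicator of the union of the blocks of height $h$.
2. For each $h=0,\dots,d$, take $T=H_{\lfloor h/5\rfloor}\setminus H_{h+1}$ and $c=\sum_{j:\,\nu(x_j)=h}\rho_j$.
3. Take $T=\mathbb Z_m\setminus\{0,m/2\}$ and $c=\mathrm i\,1_{I_N}$.
4. Take $T=H_{d-1}$ and $c=-\mathrm i\,1_{Z_0}$.
5. Take further layers with $c=0$ to bring the support size up to exactly $s$.

Kinds 1 and 4 have total size $(6m-24)+16<6m$. Kind 2 has total size less than $m\sum_{h\ge0}2^{-\lfloor h/5\rfloor}=10m$. Kind 3 and the reference layer have total size $m$. Together these sizes sum to an even number less than $17m\le s$. Since $s$ is even and $s<34m$, at most $34$ layers of kind 5 suffice.

Thus $R=O(\log s)$, and $M=p/m\ge30R^3$ if $C$ is large enough. Each $\chi$ receives total weight $3$ from kind 1. It receives weight at most $1+\sqrt2$ from kinds 2, 3 and 4 together. Hence $K\le6$.

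*The space $V$.* By (F1), the layers of kind 1 say exactly that $v$ is constant on each block. Assume this, and consider the layer of kind 2 with index $h$.

If $\nu(x_j)=h$, the blocks in $I_j\cup I_{j+1}$ have height at least $\lfloor h/5\rfloor$. This follows from Lemma 5.3 and, for $I_0$, from $d-1\ge\lfloor d/5\rfloor$. By (F1), $g[cv]$ is then automatically supported in $H_{\lfloor h/5\rfloor}$.

A dyadic interval with endpoint $x_j$ has length at most $2^h$. So $\rho_j$ is supported in $[x_j-2^h,x_j+2^h)$, which is a dyadic interval of height $h+1$. Different $j$ with the same $h$ give disjoint intervals. By (F2), this layer therefore imposes exactly those equations of (2.6) for which $\nu(x_j)=h$.

By (F3), kind 3 imposes $z_N\in\mathbb R$. Kind 4 imposes nothing new, since $Z_0$ has height $d-1$, and kind 5 imposes nothing. Hence $V$ consists of the block-constant vectors that satisfy (2.6).

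**(i)** Condition (A) holds because of the three copies in kind 1. Clearly $\pm\mathbf1\in V$. Suppose $v\in V$ has entries of modulus one. Then $z_N=w_N=u\in\{\pm1\}$. Whenever $z_{j+1}=w_{j+1}=u$, equation (2.6) gives $z_j+w_j=2u$, which forces $z_j=w_j=u$. Backward induction proves (B). Lemma 5.2 now gives (i).

**(ii)** Put $\theta_0=\arcsin\tau$. Define $\theta_1,\dots,\theta_{N-1}\in[0,\pi/4]$ by $\sin2\theta_{j+1}=\sin^2\theta_j$. Set

$$z_j=\overline{w_j}=\exp(\mathrm i\theta_j)\quad(j<N),\qquad z_N=w_N=\cos\theta_{N-1}.$$

For $j<N-1$, the right side of (2.6) equals

$$2(\cos\theta_{j+1}-\sin\theta_{j+1})=2\sqrt{1-\sin2\theta_{j+1}}=2\cos\theta_j,$$

which is its left side. The last equation holds by the choice of $z_N$. So these values define a vector $v\in V$.

Since $\sin\theta_{j+1}\le\sin^2\theta_j$, we have

$$\delta(v)=\sin^2\theta_{N-1}\le\tau^{2^N}\le\tau^E,\qquad\|v-\mathbf1\|_\infty\le\theta_0\le2\tau.$$

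By Lemma 5.2(i), $\beta^\tau=\beta[v]$ lies in $\Theta_\tau$ and satisfies $D(\beta^\tau)\le\tau^E$. Let $k$ be the offset $\lambda_l$ of the layer of kind 4. Then $k\in S$, and $|Z_0|=m/16$ gives

$$\beta_k^\tau-\beta_k^0=\frac1{3K}\cdot\frac2m\,|Z_0|\operatorname{Im}z_0=\frac{\tau}{24K}\ge\frac\tau{144}.$$

Thus $\omega(\tau^E)\ge\tau/144$ for small $\tau$, and $L\ge E$.

**(iii)** Apply Lemma 5.1 to $\beta^\tau$ with $\tau=\min\{r,(\sigma/(2\sqrt n))^{1/E}\}$. $\square$

**Proof of Theorem 3.3.** **(i)** We first arrange that $S$ lies in an integer interval of diameter less than $q/2$. This is automatic if $q\ge2p-1$.

In the prime case we use the standard rectification argument [5]. Two of the $4^s+1$ points $(jx/p)_{x\in S}\in(\mathbb R/\mathbb Z)^s$, $0\le j\le4^s$, lie in the same half-open cube of side $1/4$. So for some $1\le a\le4^s<p$, every $ax$ with $x\in S$ has a representative modulo $p$ in $(-p/4,p/4)$. Multiplying all positions by $a$ only permutes the frequencies, so it preserves $D$.

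After a shift, we may assume $\min S=0$ and $d=\max S<q/2$. For $\beta$ supported in $S$, put

$$f(z)=\sum_{j\in S}\beta_jz^j,\qquad Q(z)=z^df(z)f(1/z),$$

and define $f_0,Q_0$ from $\beta^0$ in the same way. The lags $-d,\dots,d$ are distinct modulo $q$. By Fourier inversion, every coefficient of $Q-Q_0$ has absolute value at most $D=D(\beta)$.

The roots of $f_0$ are nonzero, and each has multiplicity at most $s-1$ (Hajós's lemma). Indeed, a root $\zeta$ of higher multiplicity would satisfy $\sum_{j\in S}j^h\beta_j^0\zeta^j=0$ for $0\le h<s$, contradicting the invertibility of a Vandermonde matrix. The roots of $Q_0$ therefore have multiplicity at most $2s-2$.

For $\beta$ close to $\beta^0$, label the roots $\zeta_1,\dots,\zeta_d$ of $f$ so that each is close to the corresponding root $\zeta_i^0$ of $f_0$. Since $Q(\zeta_i)=0$,

$$c\,|\zeta_i-\zeta_i^0|^{2s-2}\le|Q_0(\zeta_i)|=|Q_0(\zeta_i)-Q(\zeta_i)|\le CD.$$

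Hence the monic polynomials $f/\beta_d$ and $f_0/\beta_d^0$ have coefficients within $O(D^{1/(2s-2)})$ of each other. The middle coefficient of $Q$ gives $\|\beta\|_2^2=\|\beta^0\|_2^2+O(D)$, and $\beta_d$ has the sign of $\beta_d^0$. So the leading coefficients are also within $O(D^{1/(2s-2)})$. We conclude that $\|\beta-\beta^0\|_2=O(D^{1/(2s-2)})$.

**(ii)** Now $d=s-1$ and $f_0=(1+z)^d$. Any signal with the same intensities satisfies $f(z)f(1/z)=f_0(z)f_0(1/z)$. All its nonzero roots equal $-1$, so $f=\pm z^jf_0$. This proves identifiability.

Let $B(w)=\sum_{j=0}^db_jw^{d-j}$ be the Butterworth polynomial [7]. It is the monic polynomial whose roots are the $d$ solutions of $1+(-w^2)^d=0$ with negative real part. Its coefficients are real, $b_1>0$, and $|B(\mathrm it)|^2=1+t^{2d}$ for real $t$. Put

$$f_\tau(z)=\sum_{j=0}^db_j\tau^j(1-z)^j(1+z)^{d-j}.$$

For $|z|=1$ and $z\ne1$, the ratio $(1+z)/(1-z)$ is purely imaginary. Hence, on the whole unit circle,

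$$|f_\tau(z)|^2=|1+z|^{2d}+\tau^{2d}|1-z|^{2d}.$$

The coefficient vector of $f_\tau$ thus has $D\le(2\tau)^{2d}$, while its constant term is $1+b_1\tau+O(\tau^2)$. So $L(\beta^0,0)\ge2d$, and (i) gives equality. $\square$

**Proof of Theorem 3.4.** A signal with one nonzero entry has $L=1$. Now let $L=a/b$ with integers $a>b\ge1$.

Every real subspace $V\subseteq\mathbb C^\Omega$ arises from a list of layers satisfying (A). Take three copies of $(\mathbb Z_m,\mathbf1)$. For each equation $\operatorname{Re}\sum_\chi c(\chi)v(\chi)=0$ in a finite system defining $V$, add the layer $(\mathbb Z_m\setminus\{0,m/2\},c)$. One more layer of the form $(\mathbb Z_m,c)$, with offset $k$, makes $\beta[v]_k-1$ a positive multiple of any prescribed real-linear functional of $v$. It remains to choose $V$ and the functional.

Take $m$ large. Name some entries of $v$ as $v_0,\dots,v_a$ and as $v_{j,h}$ for $1\le j,h\le a$. Require all remaining entries to equal $v_0$. Write $v_{j,0}=v_j$ and $t=\operatorname{Im}v_1$, and put

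$$\Delta_h(v)=\sum_{j=0}^h(-1)^j\binom hj\operatorname{Re}v_j.$$

Define $V$ by the further equations

$$
\operatorname{Im}v_j=\sqrt j\,t\quad(0\le j\le a),\qquad\Delta_a(v)=0,\tag{5.4}
$$

$$
\operatorname{Im}v_{j,h}=v_0-\operatorname{Re}v_{j,h-1},\qquad\operatorname{Re}v_{j,a}=v_0\qquad(1\le j,h\le a).\tag{5.5}
$$

Note that (5.4) makes $v_0$ real. The functional is $\Delta_b$, which vanishes at $\mathbf1$.

Clearly $\mathbf1\in V$. Suppose $v\in V$ has entries of modulus one. After a sign change, $v_0=1$. Then (5.5) forces in turn $v_{j,a}=1$, $v_{j,a-1}=1$, and so on down to $v_j=1$. So (B) holds, and $\beta^0$ is identifiable for any power of two $M\ge10\Lambda$.

The binomial series gives

$$
\sum_{j=0}^h(-1)^j\binom hj\sqrt{1-jt^2}=h!\binom{1/2}{h}t^{2h}+O(t^{2h+2}),\tag{5.6}
$$

and the leading coefficient is nonzero.

Let $v\in V$ be close to $\mathbf1$, with $\delta(v)\le\epsilon$. Then $\operatorname{Re}v_j=\sqrt{1-jt^2}+O(\epsilon)$. By (5.4) and (5.6), $t^{2a}=O(\epsilon)$. Therefore $\Delta_b(v)=O(t^{2b}+\epsilon)=O(\epsilon^{b/a})$. Lemma 5.2(iii) yields $\omega(\epsilon)=O(\epsilon^{b/a})$.

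Conversely, take a small $t>0$. Put $v_j=\sqrt{1-jt^2}+\mathrm i\sqrt j\,t$ for $j<a$, and determine $v_a$ from (5.4). By (5.6), $|v_a|^2=1+O(t^{2a})$. Use (5.5) to define the $v_{j,h}$ successively, choosing them of modulus one and with positive real part for $1\le h<a$. Then $\operatorname{Im}v_{j,h}=O(t^{2^h})$, so $|v_{j,a}|^2=1+O(t^{2^{a+1}})$.

We have built $v\in V$ tending to $\mathbf1$ as $t\to0$, with $\delta(v)=O(t^{2a})$ and $|\Delta_b(v)|\asymp t^{2b}$. Lemma 5.2(i) gives $\omega(\epsilon)\ge c\epsilon^{b/a}$ for small $\epsilon$. Hence $L(\beta^0,k)=a/b$. $\square$

## Appendix

We use the following two results without proof.

**Theorem A.1** (Tarski–Seidenberg and Puiseux; see [6]). *Suppose that the graph of $\omega:(0,\epsilon_0)\to(0,\infty)$ is defined by a first-order formula in real polynomial equations and inequalities. Then $\omega$ is semialgebraic, and there are $c>0$ and $\rho\in\mathbb Q$ such that $\omega(\epsilon)/\epsilon^\rho\to c$ as $\epsilon\to0$.*

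**Theorem A.2** (Gwoździewicz [12]). *Let $G$ be a real polynomial of degree $d$ in $s$ variables with an isolated real zero at $x_0$. Then there is $c>0$ such that $|G(x)|\ge c\|x-x_0\|_2^{(d-1)^s+1}$ for all $x$ near $x_0$.*
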